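# On Polyhedral Cones with Few Critical Angles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proper cone is pure if it has exactly one critical angle. We determine how few critical angles a polyhedral proper cone in $\mathbb R^n$, $n\ge3$, can have. If its critical angles are all acute or all obtuse, then there are at least $\lceil\log_2n\rceil$ of them. This bound is attained arbitrarily near every revolution cone that is not self-dual. For $1\le r<n$, a set of $r$ angles in $(0,\pi)$ is the angular spectrum of a polyhedral proper cone in $\mathbb R^n$ if and only if $n\le2^r$ or its convex hull contains $\pi/2$. We also characterize the ellipsoidal cones that are limits of polyhedral cones with the same spectrum.

*Keywords:* Polyhedral cone, critical angle, angular spectrum, pure cone, ellipsoidal cone, Borsuk–Ulam theorem.

*2020 Mathematics Subject Classification:* 52A20, 52A55, 52B11, 58E05.

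## 1. Introduction

Let $E=\mathbb R^n$, $n\ge3$, have its usual inner product and unit sphere $S_E$. We put $[z]:=z/\|z\|$ for $z\ne0$. A closed convex cone $K$ is *proper* if it is pointed and solid. Its dual cone is $K^*$, and $P_K$ is the metric projection onto $K$. Convergence of cones means Hausdorff convergence of their intersections with $S_E$. Duality is continuous for this convergence, cf. Walkup and Wets [14].

The following notion is due to Iusem and Seeger [5].

**Definition 1.1.** Two distinct vectors $u,v\in K\cap S_E$ form a *critical pair* of a proper cone $K$ if
$$v-\langle u,v\rangle u\in K^*,\qquad u-\langle u,v\rangle v\in K^*.$$
The number $\angle(u,v):=\arccos\langle u,v\rangle$ is then a *critical angle*. The set of critical angles is the *angular spectrum* $\mathrm{AS}(K)$.

Putting $m=[u+v]$, $d=[u-v]$ and $\tau=\tan(\angle(u,v)/2)$ turns these conditions into
$$m\pm\tau d\in K,\qquad \tau m\pm d\in K^*,\tag{1}$$
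with $m,d$ orthonormal and $\tau>0$. We call $(m,d,\tau)$ a *critical triple*. Three standard facts follow from (1); like the definition, they also make sense in dimension two.

- $\mathrm{AS}(K^*)=\pi-\mathrm{AS}(K)$.
- The only critical angle of a self-dual cone is $\pi/2$.
- If proper cones $K_\nu$ converge to a proper cone $K$, then every sequence of critical triples of the $K_\nu$ has a subsequence converging to a critical triple of $K$. Here $\tau_\nu$ cannot tend to $\infty$ or $0$, since $K$ and $K^*$ are pointed.

Seeger and Torki [13] study the *pure* cones, those with a single critical angle. They show that these are the cones of constant width, and they present purity as a relaxation of self-duality. For polyhedral cones the relaxation gives nothing new: a spherical polytope of constant width has width $\pi/2$. This was observed by Han [4], using a theorem of Lassak and Musielak [12].

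It is therefore natural to ask how many critical angles must be allowed before other polyhedral cones appear. The spectrum of a polyhedral cone is finite. Iusem and Seeger [7] bound its cardinality from above, and Gourion and Seeger [3] study it numerically. From below, Han's observation gives two critical angles for a polyhedral cone that is not self-dual. We know of no earlier lower bound that grows with the dimension.

### 1.1. Scope of this work

Throughout, *acute* and *obtuse* exclude the right angle.

**Theorem 1.2.** *Let $n\ge3$.*

(a) *A polyhedral proper cone in $\mathbb R^n$ whose critical angles are all acute or all obtuse has at least $\lceil\log_2n\rceil$ critical angles.*

(b) *Every revolution cone in $\mathbb R^n$ that is not self-dual is a limit of polyhedral proper cones with exactly $\lceil\log_2n\rceil$ critical angles. No pure cone that is not self-dual is a limit of polyhedral proper cones with fewer.*

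The angles themselves can be prescribed.

**Theorem 1.3.** *Let $n\ge3$ and let $\Theta\subset(0,\pi)$ have $r$ elements, where $1\le r<n$. Then $\Theta$ is the angular spectrum of a polyhedral proper cone in $\mathbb R^n$ if and only if*
$$n\le2^r\qquad\text{or}\qquad\min\Theta\le\pi/2\le\max\Theta .$$

The examples come from ellipsoidal cones. Given $\pi>\alpha_1\ge\dots\ge\alpha_{n-1}>0$, put $s_j=\tan(\alpha_j/2)$ and
$$\mathcal E:=\Big\{(t,z)\in\mathbb R\times\mathbb R^{n-1}:\Big(\sum_j z_j^2/s_j^2\Big)^{1/2}\le t\Big\}.$$
We call the $\alpha_j$ the *principal angles* of $\mathcal E$ and count them with multiplicity. It is known that $\mathrm{AS}(\mathcal E)=\{\alpha_1,\dots,\alpha_{n-1}\}$, cf. [6]. The cone $\mathcal E^*$ is ellipsoidal with principal angles $\pi-\alpha_j$. Revolution cones are the case of equal principal angles.

**Theorem 1.4.** *The cone $\mathcal E$ is a limit of polyhedral proper cones with spectrum $\mathrm{AS}(\mathcal E)$ if and only if both of the next conditions hold:*

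$\mathfrak m_1$. *The multiplicity of each acute principal angle is at most one plus the number of larger principal angles.*

$\mathfrak m_2$. *The multiplicity of each obtuse principal angle is at most one plus the number of smaller principal angles.*

Two Euclidean results are related to ours. Kuiper [10] proved that a convex body in $\mathbb R^k$ has at least $k$ double normals; that theorem counts chords, not their distinct lengths. Lángi [11] approximates smooth nondegenerate bodies in $\mathbb R^3$ by polyhedra with the same numbers of equilibria.

Sections 2 and 3 develop the lower bound, and Sections 4 and 5 the construction. The three theorems are assembled in Section 6.

## 2. On the minimax angles of a proper cone

We use the classical Lusternik–Schnirelmann scheme. In place of a gradient flow, one step of a shifted power method (cf. [9]) will suffice. For $u,v\in K\cap S_E$ put
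$$R(u,v):=[P_K(2u-v)].$$
Since $\langle2u-v,u\rangle>0$, this map is well defined and continuous. By Moreau's decomposition, $R(u,v)$ maximizes $\langle2u-v,\cdot\rangle$ on $K\cap S_E$.

**Lemma 2.1.** *Let $K$ be proper and $u,v\in K\cap S_E$. Then $\langle R(u,v),R(v,u)\rangle\le\langle u,v\rangle$. If equality holds and $u\ne v$, then $\{u,v\}$ is a critical pair.*

**Proof.** Put $a=R(u,v)-u$ and $b=R(v,u)-v$. We have $\langle2u-v,a\rangle\ge0$ and $2\langle u,a\rangle=-\|a\|^2$. Thus $\langle v,a\rangle\le-\|a\|^2$, and likewise $\langle u,b\rangle\le-\|b\|^2$. Hence
$$\langle u+a,v+b\rangle-\langle u,v\rangle\le-\tfrac12(\|a\|^2+\|b\|^2).$$
Equality in the lemma forces $a=b=0$. Then $P_K(2u-v)=(2-\langle u,v\rangle)u$, and Moreau's decomposition gives $v-\langle u,v\rangle u\in K^*$. The other condition is symmetric. □

Let $\mathbb S$ be the unit sphere of $\mathbb R^{n-1}$. For $1\le j\le n-1$, let $\mathcal Z_j$ be the family of zero sets of continuous odd maps $\mathbb S\to\mathbb R^{n-1-j}$. These sets are compact and symmetric. They are nonempty by the Borsuk–Ulam theorem.

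**Definition 2.2.** The $j$-th *minimax angle* of a proper cone $K$ is
$$\vartheta_j(K):=\sup_{Z,f}\ \min_{x\in Z}\angle(f(x),f(-x)),$$
where $Z\in\mathcal Z_j$ and $f:\mathbb S\to K\cap S_E$ is continuous.

**Proposition 2.3.** *Let $K$ be proper.*

(a) $\pi>\vartheta_1(K)\ge\dots\ge\vartheta_{n-1}(K)>0$.

(b) *Each $\vartheta_j(K)$ is a critical angle of $K$ and depends continuously on $K$.*

(c) $\vartheta_j(\mathcal E)=\alpha_j$ *for all $j$.*

**Proof.** (a) The first inequality follows from pointedness, and monotonicity from $\mathcal Z_{j+1}\subseteq\mathcal Z_j$. For the last inequality take $p\in\operatorname{int}K$, identify $\mathbb R^{n-1}$ with $p^\perp$, and use $f(x)=[p+\varepsilon x]$.

(b) Let $\theta=\vartheta_j(K)$ and let $(Z_\nu,f_\nu)$ be a maximizing sequence. The map $x\mapsto R(f_\nu(x),f_\nu(-x))$ is also admissible. So its values at $\pm x_\nu$ form an angle at most $\theta$ for some $x_\nu\in Z_\nu$. A cluster point $(u,v)$ of $(f_\nu(x_\nu),f_\nu(-x_\nu))$ satisfies
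$$\langle u,v\rangle\le\cos\theta\le\langle R(u,v),R(v,u)\rangle.$$
By Lemma 2.1, it is a critical pair of angle $\theta$.

If $K'$ is near $K$, the continuous map $u\mapsto[P_{K'}u]$ sends each $u\in K\cap S_E$ to a nearest point of $K'\cap S_E$. Composing with this map, and with its counterpart from $K'$ to $K$, proves continuity.

(c) Take $f(x)=[(1,s_1x_1,\dots,s_{n-1}x_{n-1})]$ and $Z=\{x\in\mathbb S:x_i=0\text{ for }i>j\}$. This gives $\vartheta_j(\mathcal E)\ge\alpha_j$.

Conversely, let $Z,f$ be admissible. By Borsuk–Ulam, there is $x\in Z$ such that $u=f(x)$ and $v=f(-x)$ have the same coordinates $z_1,\dots,z_{j-1}$. Deleting these coordinates leaves two vectors of equal norm, at most $1$, in the revolution cone $\|z\|\le s_jt$. Hence $\|u-v\|\le2\sin(\alpha_j/2)$, that is, $\angle(u,v)\le\alpha_j$. □

## 3. On the multiplicity of an acute minimax angle

All minimax angles of a pure cone coincide. For a polyhedral cone, an acute minimax angle cannot survive a doubling of its index. There are two reasons. Critical pairs on faces of dimension at most $j$ can be avoided by imposing $j$ odd equations. On larger faces there is room to increase an acute angle.

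**Proposition 3.1.** *Let $K$ be a polyhedral proper cone and $2j\le n-1$. If $\vartheta_j(K)<\pi/2$, then $\vartheta_{2j}(K)<\vartheta_j(K)$.*

**Proof.** Suppose that $\vartheta_{2j}(K)=\vartheta_j(K)=\theta<\pi/2$, and put $c=\cos\theta>0$.

*Step 1: avoiding small faces.* Let $\{u,v\}$ be a critical pair of angle $\theta$. Let $F,G$ be the spans of the faces containing $u,v$, respectively, in their relative interiors. The vector $u-cv\in K^*$ is orthogonal to $v$, hence to $G$. So $P_Gu=cv$ and
$$u-v\in(I-c^{-1}P_G)F.$$
There are finitely many subspaces of this form with $\dim F\le j$. Choose a linear map $L:E\to\mathbb R^j$ that is injective on each of them. Consider the compact, possibly empty, set
$$\mathcal W:=\{(u,v):\{u,v\}\text{ is critical},\ \langle u,v\rangle=c,\ L(u-v)=0\}.$$
For $(u_0,v_0)\in\mathcal W$, the corresponding space $F$ has dimension at least $j+1$. Pick a $j$-dimensional subspace $V\subseteq F\cap u_0^\perp$.

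The defining inequalities of $K$ that are active at $u_0$ vanish on $V$. Hence there is $0<\rho<\|u_0-v_0\|/2<1$ such that
$$u+\xi\in K\quad\text{whenever }u\in K,\ \|u-u_0\|\le\rho,\ \xi\in V,\ \|\xi\|\le\rho.$$
Put
$$\chi(u,v):=\max\{0,\rho-\|u-u_0\|-\|v-v_0\|\}.$$
The choice of $\rho$ gives $\chi(u,v)\chi(v,u)=0$. Select finitely many such data $(V_i,\chi_i)$, $1\le i\le k$, so that the open sets $\{\chi_i>0\}$ cover $\mathcal W$.

*Step 2: almost optimal manifolds.* For $\nu\ge1$, choose $f_\nu^0$ and $\psi^{-1}(0)\in\mathcal Z_{2j}$ on which $\langle f_\nu^0(x),f_\nu^0(-x)\rangle<c+1/\nu$. Approximate the odd map
$$x\mapsto\big(\psi(x),\,L(f_\nu^0(x)-f_\nu^0(-x))\big)\in\mathbb R^{n-1-j}$$
by a smooth odd map having $0$ as a regular value. To do so, take the odd part of a smooth approximation and add a small generic linear map; the parametric transversality theorem applies.

The new zero set $Z_\nu\in\mathcal Z_j$ is a compact manifold of dimension $j-1$. If the approximation is close enough, then on $Z_\nu$
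$$\langle f_\nu^0(x),f_\nu^0(-x)\rangle<c+1/\nu,\qquad\|L(f_\nu^0(x)-f_\nu^0(-x))\|<1/\nu.\tag{2}$$

*Step 3: moving along large faces.* We define $f_\nu^1,\dots,f_\nu^k$ successively. Write $u=f_\nu^{i-1}(x)$ and $v=f_\nu^{i-1}(-x)$. Choose a smooth map $g:\mathbb S\to V_i$ uniformly within $1/\nu$ of $x\mapsto P_{V_i}(v-\langle u,v\rangle u)$. Since $\dim Z_\nu<\dim V_i$, the set $g(Z_\nu)$ is null in $V_i$. We may therefore arrange, by adding a small constant, that $g$ has no zero on $Z_\nu$.

The continuous map
$$\xi_\nu^i:=-g\big/\max\{\|g\|,\min\nolimits_{Z_\nu}\|g\|\}$$
has norm at most $1$, has norm $1$ on $Z_\nu$, and satisfies
$$\langle\xi_\nu^i(x),\,v-\langle u,v\rangle u\rangle\le1/\nu.\tag{3}$$
Set $f_\nu^i(x):=[u+\chi_i(u,v)\xi_\nu^i(x)]$. By Step 1, this is a continuous map into $K\cap S_E$.

*Step 4: passing to the limit.* Since $\vartheta_j(K)=\theta$, there is $x_\nu\in Z_\nu$ such that the values at $\pm x_\nu$ of $x\mapsto R(f_\nu^k(x),f_\nu^k(-x))$ form an angle at most $\theta$. Along a subsequence, $f_\nu^i(x_\nu)\to p_i$ and $f_\nu^i(-x_\nu)\to q_i$ for all $i$. We may also assume that the unit vectors $\xi_\nu^i(\pm x_\nu)$ converge. By (2) and Lemma 2.1,
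$$\langle p_0,q_0\rangle\le c\le\langle R(p_k,q_k),R(q_k,p_k)\rangle\le\langle p_k,q_k\rangle,\qquad L(p_0-q_0)=0.\tag{4}$$

At stage $i$, at most one of the two limit vectors moves. Suppose that $q_i=q_{i-1}$. Decompose $q_{i-1}$ into its components parallel and orthogonal to $p_{i-1}$. The limit of (3) then gives $\langle p_i,q_i\rangle\le\langle p_{i-1},q_{i-1}\rangle\langle p_{i-1},p_i\rangle$. The other case is symmetric, so always
$$\langle p_i,q_i\rangle\le\langle p_{i-1},q_{i-1}\rangle\,\langle p_{i-1},p_i\rangle\,\langle q_{i-1},q_i\rangle.$$
The last two factors lie in $(0,1]$. Since $c>0$, backward induction gives
$$c\le\langle p_k,q_k\rangle\le\dots\le\langle p_0,q_0\rangle\le c.$$
All those factors therefore equal $1$, and $(p_i,q_i)=(p_0,q_0)$ for every $i$. By (4) and Lemma 2.1, $(p_0,q_0)\in\mathcal W$.

Choose $i$ with $\chi_i(p_0,q_0)>0$. Then
$$p_0=p_i=[p_0+\chi_i(p_0,q_0)\xi]$$
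for a unit vector $\xi\in V_i$, whence $p_0\in V_i$. This is impossible, because $p_0$ is at distance less than $1$ from a unit vector orthogonal to $V_i$. □

## 4. On self-dual polyhedral cones with a mirror symmetry

This section provides a polyhedral model for one critical angle of high multiplicity. The first tool is folding, a familiar device in the theory of piecewise isometries, cf. Brehm [2].

**Lemma 4.1.** *Let $e$ be a unit vector of a Euclidean space $X$, and let $\varepsilon>0$. There is an even, norm-preserving, $1$-Lipschitz map $\varphi:X\to X$ whose graph is a finite union of polyhedral cones, and such that $\|\varphi(x)-e\|\le\varepsilon$ for all $x\in S_X$.*

**Proof.** A *fold* fixes a closed linear half-space and reflects its complement onto it. Compositions of folds preserve norms, are $1$-Lipschitz, and have graphs of the required kind.

Begin with the folds that replace all coordinates by their absolute values. Their composition is even, and so is any composition that begins with it. Now treat the points of a finite $\varepsilon$-net of $S_X$ in turn. If the current image of a net point differs from $e$, fold along their bisecting hyperplane, fixing $e$. At the end the whole net is sent to $e$. □

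On an orthogonal sum $X\oplus Y$, write $z=(z_1,z_2)$ and $\bar z=(z_1,-z_2)$. A cone $C$ is *symmetric* if $\bar C=C$, and *subdual* if $C\subseteq C^*$.

Enlarging a subdual cone to a self-dual one is an idea of Barker and Foran [1]; Jensen [8] treats a related problem for polytopes. Here the enlargement must be both finite and symmetric.

**Proposition 4.2.** *Let $0\le\dim Y\le\dim X$ and $e\in S_X$. The Lorentz cone $\mathcal L\subset X\oplus Y$ with axis $e$ is a limit of symmetric self-dual polyhedral cones.*

**Proof.** Let $J$ be a symmetric solid polyhedral cone, as near to $\mathcal L$ as we wish, with $J\setminus\{0\}\subset\operatorname{int}\mathcal L$. Then $\mathcal L\setminus\{0\}\subset\operatorname{int}J^*$. It suffices to find a symmetric self-dual polyhedral cone $C\supseteq J$, since such a cone lies between $J$ and $J^*$.

Embed $Y$ isometrically in $X$. Take $\varphi$ from Lemma 4.1 and let $I$ be the convex cone generated by the vectors $(\varphi(y),y)$, $y\in Y$. It is polyhedral and symmetric. It is also subdual, because
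$$\langle\varphi(y),\varphi(y')\rangle=\langle\varphi(y),\varphi(-y')\rangle\ge-\langle y,y'\rangle.$$
Since $(e,y)\in\mathcal L$ for unit vectors $y$, we have $I\subseteq J^*$ when $\varepsilon$ is small. Thus $C_0:=I+J$ is subdual, and $O:=C_0^*$ is a pointed symmetric polyhedral cone containing $I$.

Every $z\in O$ pairs nonnegatively with $(\varphi(z_2),-z_2)\in I$. So $\langle z_1,\varphi(z_2)\rangle\ge\|z_2\|^2$, and the Cauchy–Schwarz inequality yields
$$z\in I\qquad\text{or}\qquad\langle z,\bar z\rangle=\|z_1\|^2-\|z_2\|^2>0.\tag{5}$$

Let $O_0$ be the union of the faces of $O$ that meet $I$ only at $0$. Then $O=I+O_0$. Indeed, if the smallest face containing $z$ contains a nonzero vector of $I$, we can subtract a multiple of that vector from $z$ and reach a smaller face.

By (5), each unit vector of $O_0$ has a polyhedral conic neighborhood $Q$ in $O$ such that $Q+\bar Q$ is subdual. By compactness, finitely many of these, $Q_1,\dots,Q_k$, cover $O_0$. The cones
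$$T_i:=I+Q_i+\bar Q_i$$
cover $O$. They are polyhedral and symmetric, and they are subdual because $O\subseteq I^*$. (If $O_0=\{0\}$, use $T_1=I$.) Define
$$C_i:=C_{i-1}+(C_{i-1}^*\cap T_i),\qquad1\le i\le k.$$
By induction, each $C_i$ is polyhedral, symmetric and subdual. Finally, any $z\in C_k^*\subseteq O$ belongs to some $T_i$, so $z\in C_{i-1}^*\cap T_i\subseteq C_k$. Hence $C:=C_k$ is self-dual. □

For $s>0$ put $C(s):=\{(z_1,sz_2):z\in C\}$.

**Proposition 4.3.** *Let $C\subset X\oplus Y$ be symmetric and self-dual. If $s<1$, every acute critical angle of $C(s)$ equals $2\arctan s$. If $s>1$, every obtuse one does.*

**Proof.** Since $C(s)^*=C(1/s)$, it suffices to treat $s<1$. Let $(m,d,\tau)$ be a critical triple with $\tau<1$, and put
$$u,v=m\pm\tau d,\qquad a,b=\tau m\pm d,\qquad\mu=\|m_2\|^2,\qquad\delta=\|d_1\|^2.$$
Self-duality and symmetry of $C$ give
$$s^2\langle u_1,v_1\rangle+\langle u_2,v_2\rangle\ge0,\qquad\langle a_1,b_1\rangle+s^2\langle a_2,b_2\rangle\ge0,$$
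$$s^2(\|u_1\|^2+\|v_1\|^2)\ge\|u_2\|^2+\|v_2\|^2.$$
Using $\|m\|=\|d\|=1$, these become
$$(1-s^2)(\delta+\tau^2\mu)\le\tau^2-s^2\le(1-s^2)(\mu+\tau^2\delta),\tag{6}$$
$$\tau^2-s^2\le(1+s^2)(\tau^2\delta-\mu).\tag{7}$$
From (6) we get $\tau\ge s$ and, since $\tau<1$, also $\delta\le\mu$. Then (7) gives $\tau\le s$. □

## 5. Polyhedral approximation of ellipsoidal cones

We now glue together one model for each principal angle, without creating new critical angles. Put $e=(1,0)\in\mathbb R\times\mathbb R^{n-1}$. For a sublinear function $N$ that is positive away from the origin, let
$$K_N:=\{(t,z):t\ge N(z)\}.$$

**Lemma 5.1.** *If $N$ is a norm, every critical triple of $K_N$ has the form $(e,(0,z),1/N(z))$, where $z\in\mathbb S$ and $N(z)z\in\partial N(z)$.*

**Proof.** The reflection $\sigma(t,z)=(t,-z)$ preserves $K_N$. For a critical triple $(m,d,\tau)$, condition (1) gives
$$0\le\sum_\pm\langle\tau m\pm d,\sigma(m\pm\tau d)\rangle=4\tau\big(\langle m,e\rangle^2+\langle d,e\rangle^2-1\big).$$
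So the plane spanned by $m,d$ contains $e$. It meets $K_N$ in $\operatorname{cone}\{(N(z),\pm z)\}$ for some $z\in\mathbb S$, and (1) shows that the two edges are generated by $m\pm\tau d$. Up to the sign of $z$, the triple therefore has the stated form. Finally, $\tau m-d\in K_N^*$ says that $N(z)\langle z,\cdot\rangle\le N$, with equality at $z$. □

**Proposition 5.2.** *If $\mathcal E$ satisfies $\mathfrak m_1$ and $\mathfrak m_2$, then it is a limit of polyhedral proper cones whose spectra are contained in $\mathrm{AS}(\mathcal E)$.*

**Proof.** Let $\sigma_1>\dots>\sigma_r$ be the distinct values among the $s_j$. Let $\mathbb R^{n-1}=Y_1\oplus\dots\oplus Y_r$ be the corresponding decomposition into coordinate subspaces. In this proof $z_i$ denotes the component of $z$ in $Y_i$, and $z_{>i}:=\sum_{l>i}z_l$.

When an index $i$ is fixed, we abbreviate
$$s=\sigma_i,\qquad X=\bigoplus_{l<i}Y_l,\qquad Y=Y_i,\qquad W=\bigoplus_{l>i}Y_l,$$
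and write $z=(x,y,w)$ and $\zeta=(\zeta_x,\zeta_y,\zeta_w)$ accordingly.

*Step 1: a norm with ridges.* Fix $\varepsilon>0$ so small that the numbers $\lambda_i:=1/\sigma_i-(i-1)\varepsilon$ are positive and strictly increasing. Put
$$q(z):=\Big(\sum_i\lambda_i^2\|z_i\|^2\Big)^{1/2},\qquad N_0(z):=q(z)+\varepsilon\sum_{i<r}\|z_{>i}\|.$$
Then $K_{N_0}\to\mathcal E$ as $\varepsilon\to0$. For each $i$, we have $N_0(y)=\|y\|/s$ on $Y$. Moreover,
$$N_0(z)\ge(\lambda_1^2\|x\|^2+\lambda_i^2\|y\|^2)^{1/2}+(i-1)\varepsilon\|y\|+\varepsilon\|w\|.$$
Hence, for some $\gamma>0$,
$$N_0(z)\ge\|y\|/s+\gamma(\|x\|^2+\|w\|)\qquad\text{on }\mathbb S.\tag{8}$$

Say that a sublinear function $F$ has *property* (P) at $z=(x,y,w)\in\mathbb S$ if every $\zeta\in\partial F(z)$ satisfies
$$x\ne0\ \Rightarrow\ \langle\zeta_x,x\rangle<F(z)\|x\|^2,\qquad w\ne0\ \Rightarrow\ \langle\zeta_w,w\rangle>F(z)\|w\|^2.$$
In that case $F(z)z\in\partial F(z)$ forces $z\in Y$.

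The norm $N_0$ has property (P) whenever $y\ne0$. Indeed, let $\zeta\in\partial N_0(z)$. For each nonzero block $z_l$,
$$\zeta_l=\beta_lz_l,\qquad\beta_l=\lambda_l^2/q(z)+\varepsilon\sum_{h<l}\|z_{>h}\|^{-1}.$$
The $\beta_l$ increase strictly with $l$, and $N_0(z)=\sum\beta_l\|z_l\|^2$ is their weighted mean. This mean exceeds the mean over any proper initial segment and is below the mean over any proper final segment, which is (P).

*Step 2: inserting the models.* For each $i$ define subspaces
$$(H,W'):=\begin{cases}(X\oplus Y,\,W)&\text{if }s<1,\\ (Y,\,W)&\text{if }s=1,\\ (Y\oplus W,\,\{0\})&\text{if }s>1.\end{cases}$$
For a small $\kappa>0$ put
$$B:=\{\zeta\in H:s^2\|\zeta_y\|^2+\|\zeta-\zeta_y\|^2\le1\},$$
$$Q:=\{\zeta\in\mathbb R^{n-1}:\|\zeta_x\|_\infty\le\kappa,\ \|\zeta_w\|_\infty\le\kappa\}.$$
Let $G_i$ be the support function of the compact convex set $\Pi:=(B+W')\cap Q$. Then
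$$\|y\|/s\le G_i(z)\le\|y\|/s+\kappa(\|x\|_1+\|w\|_1).\tag{9}$$
Consider the norm
$$N:=\max\{(1-\kappa^2)N_0,\,G_1,\dots,G_r\}.$$
By (8) and (9), $N\to N_0$ as $\kappa\to0$.

Let $U_i:=\{z\in\mathbb S:G_i(z)\ge(1-\kappa^2)N_0(z)\}$. This set contains $\mathbb S\cap Y_i$. On $U_i$, inequalities (8) and (9) give
$$\gamma(\|x\|^2+\|w\|)\le\kappa\sqrt n\,(\|x\|+\|w\|)+\kappa^2\max_{\mathbb S}N_0.$$
Hence, with constants independent of $\kappa$,
$$\|x\|=O(\kappa),\qquad\|w\|=O(\kappa^2)\qquad\text{on }U_i.\tag{10}$$
For small $\kappa$ the sets $U_i$ are thus pairwise disjoint, and $y\ne0$ on $U_i$.

We claim that $G_i$ has property (P) on $U_i$ when $\kappa$ is small. Recall that $\zeta\in\partial G_i(z)$ means that $\zeta$ maximizes $\langle\cdot,z\rangle$ on $\Pi$.

- Let $x\ne0$ and $s\ge1$. Then $\zeta_x=0$, and the required inequality is immediate.

- Let $x\ne0$ and $s<1$. The optimality conditions give $\lambda\ge0$ such that $y=\lambda s^2\zeta_y$ and $x-\lambda\zeta_x$ is an outer normal to the cube $\|\cdot\|_\infty\le\kappa$ at $\zeta_x$. Thus $\lambda\ge\|y\|/s$ and $\lambda\|\zeta_x\|\le\|x\|$. By (10), $\|y\|>s$, so
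$$\langle\zeta_x,x\rangle\le s\|x\|^2/\|y\|<\|y\|\,\|x\|^2/s\le G_i(z)\|x\|^2.$$

- Let $w\ne0$ and $s\le1$. Then $\langle\zeta_w,w\rangle=\kappa\|w\|_1>G_i(z)\|w\|^2$ by (10).

- Let $w\ne0$ and $s>1$. Put $g=(\|y\|^2/s^2+\|w\|^2)^{1/2}<1$. The unique maximizer on $B$ is $(0,y/s^2,w)/g$, and it belongs to $Q$ by (10). Hence it equals $\zeta$, we have $G_i(z)=g$, and $\langle\zeta_w,w\rangle=\|w\|^2/g>g\|w\|^2$.

Fix such a $\kappa$. A subgradient of $N$ is a convex combination of subgradients of the functions attaining the maximum. Therefore $N$ has property (P) on each $U_i$. Near a point of $\mathbb S$ outside all the $U_i$, it equals $(1-\kappa^2)N_0$. Step 1 applies there, with $i$ the index of any nonzero block.

Lemma 5.1 now shows that every critical triple of $K_N$ has the form
$$(e,(0,y),\sigma_i),\qquad y\in\mathbb S\cap Y_i.\tag{11}$$
At such a point $y$, the function $G_i$ is strictly larger than all the other functions defining $N$.

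*Step 3: making the cone polyhedral.* Fix $i$. If $s\ne1$, conditions $\mathfrak m_1$ and $\mathfrak m_2$ give
$$\dim Y\le\dim\big(\mathbb Re\oplus(H\cap Y^\perp)\big).$$
Apply Proposition 4.2 to these two spaces. It gives symmetric self-dual polyhedral cones $C_\nu$ converging to the Lorentz cone of $\mathbb Re\oplus H$. Put $D_\nu:=C_\nu(s)$.

If $s=1$, apply Proposition 4.2 with first factor $\mathbb Re\oplus H$ and trivial second factor, and put $D_\nu:=C_\nu$.

In either case, Proposition 4.3 or self-duality gives the following fact:
$$\text{if }(m_\nu,d_\nu,\tau_\nu)\text{ are critical triples of }D_\nu\text{ and }\tau_\nu\to s,\text{ then }\tau_\nu=s\text{ eventually.}\tag{12}$$

Duals of $D_\nu$ are taken in $\mathbb Re\oplus H$. For large $\nu$, the sets
$$B_\nu:=\{\zeta\in H:(1,-\zeta)\in D_\nu^*\}$$
are polytopes converging to $B$, and $D_\nu$ is the epigraph of the support function of $B_\nu$. There are $\eta_\nu\to0$ with $(1-\eta_\nu)B\subseteq B_\nu\subseteq(1+\eta_\nu)B$. The same inclusions hold between $\Pi$ and the polytopes $\Pi_\nu:=(B_\nu+W')\cap Q$. So the support function $G_{i,\nu}$ of $\Pi_\nu$ converges to $G_i$.

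Choose any polyhedral norms $N_{0,\nu}\to N_0$, and put
$$N_\nu:=\max\{(1-\kappa^2)N_{0,\nu},\,G_{1,\nu},\dots,G_{r,\nu}\}.$$
The cones $K_\nu:=K_{N_\nu}$ are polyhedral and proper, and they converge to $K_N$.

*Step 4: no new critical angle appears.* Suppose that infinitely many $K_\nu$ have a critical triple $(m_\nu,d_\nu,\tau_\nu)$ with $\tau_\nu\notin\{\sigma_1,\dots,\sigma_r\}$. Along a subsequence these triples converge to a triple (11). Fix its index $i$. Omitting $\nu$ on the right-hand sides, write
$$m_\nu\pm\tau_\nu d_\nu=(t^\pm,z^\pm),\qquad\tau_\nu m_\nu\mp d_\nu=h^\pm(1,-\zeta^\pm),\quad h^\pm>0.$$
Then $z^\pm\to\pm sy$ and $\zeta^\pm\to\pm y/s$. For each sign, the two displayed vectors are orthogonal and belong to $K_\nu$ and $K_\nu^*$, respectively. Hence
$$\zeta^\pm\in\partial N_\nu(z^\pm),\qquad t^\pm=\langle\zeta^\pm,z^\pm\rangle.$$

For large $\nu$, the last sentence of Step 2 gives $N_\nu=G_{i,\nu}$ near $z^\pm$. Thus $\zeta^\pm$ maximizes $\langle\cdot,z^\pm\rangle$ on $\Pi_\nu$. Since $\zeta^\pm\to\pm y/s\in\operatorname{int}Q$, convexity shows that it also maximizes this form on $B_\nu+W'$.

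It follows that $z^\pm\perp W'$, and so $m_\nu,d_\nu\perp W'$. If $s\ge1$, we also have $\zeta^\pm\perp X$, and so $m_\nu,d_\nu\perp X$. In all three cases,
$$m_\nu,d_\nu\in\mathbb Re\oplus H.$$
Consequently $\zeta^\pm\in H\cap(B_\nu+W')=B_\nu$, and $t^\pm$ is the value at $z^\pm\in H$ of the support function of $B_\nu$. This says that $(m_\nu,d_\nu,\tau_\nu)$ is a critical triple of $D_\nu$, contradicting (12).

Thus $\mathrm{AS}(K_\nu)\subseteq\mathrm{AS}(\mathcal E)$ for large $\nu$. Choosing $\varepsilon$ small, then $\kappa$ small, and then $\nu$ large makes $K_\nu$ as near to $\mathcal E$ as desired. □

## 6. By way of conclusion

We now collect the proofs of the announced theorems.

**Proof of Theorem 1.4.** Let polyhedral proper cones $K_\nu$ converge to $\mathcal E$, with $\mathrm{AS}(K_\nu)\subseteq\mathrm{AS}(\mathcal E)$. By Proposition 2.3, $\vartheta_j(K_\nu)$ belongs to the finite set $\mathrm{AS}(\mathcal E)$ and tends to $\alpha_j$. Therefore
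$$\vartheta_j(K_\nu)=\alpha_j\quad\text{for all }j\text{ and all large }\nu.\tag{13}$$
In particular, $\mathrm{AS}(K_\nu)=\mathrm{AS}(\mathcal E)$ eventually. With Proposition 5.2, this proves sufficiency.

For necessity, suppose that an acute principal angle has $p$ larger ones and multiplicity at least $p+2$. For $j=p+1$ we get $2j\le n-1$ and $\alpha_{2j}=\alpha_j$. Then (13) contradicts Proposition 3.1. This proves $\mathfrak m_1$. The same argument for $K_\nu^*\to\mathcal E^*$ proves $\mathfrak m_2$. □

**Proof of Theorem 1.2(a).** By duality, assume that all critical angles are acute. Propositions 2.3 and 3.1 give distinct critical angles
$$\vartheta_1(K)>\vartheta_2(K)>\vartheta_4(K)>\cdots,$$
one for each power of two not exceeding $n-1$. There are $\lceil\log_2n\rceil$ such powers. □

**Proof of Theorem 1.3.** Necessity is Theorem 1.2(a). For sufficiency, by Theorem 1.4 we need only give the elements of $\Theta$ positive multiplicities that sum to $n-1$ and satisfy $\mathfrak m_1$ and $\mathfrak m_2$. Multiplicity one is always allowed.

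- If $\pi/2\in\Theta$, give it multiplicity $n-r$, and give the other elements multiplicity one.

- If $\Theta$ has both an acute and an obtuse element, give these two multiplicities that differ by at most one and sum to $n-r+1$. Give the other elements multiplicity one.

- If all elements are acute and $n\le2^r$, put $k_i:=\min\{2^i,n-r+i\}$. Then $k_0=1$, $k_r=n$ and $k_{i-1}<k_i\le2k_{i-1}$. Give the $i$-th largest element multiplicity $k_i-k_{i-1}$.

The case in which all elements are obtuse follows by duality. □

**Proof of Theorem 1.2(b).** Let $r=\lceil\log_2n\rceil<n$. Given a revolution cone with critical angle $\theta\ne\pi/2$, choose $r$ distinct angles arbitrarily near $\theta$. With the multiplicities just constructed, they define an ellipsoidal cone arbitrarily near the given cone. Theorem 1.4 supplies the required polyhedral approximations.

Conversely, let $K$ be pure and not self-dual. Its critical angle differs from $\pi/2$ by [13, Corollary 1.9]. By the convergence of critical triples, every proper cone near $K$ has only acute or only obtuse critical angles. Part (a) applies. □

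Two questions remain open here. We do not know whether the approximation in Theorem 1.2(b) extends to every pure cone that is not self-dual, since our construction uses the symmetries of ellipsoidal cones. Theorem 1.3 also leaves aside spectra with $n$ or more elements.
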